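# THE REWARD OF WHITTLE'S INDEX POLICY NEED NOT CONVERGE FOR DISCRETE-TIME RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ identical restless projects in discrete time, half of which must be active at each step. Whittle conjectured that the time-average reward per project of his index policy converges to the value of a relaxed problem, and this is known to be false in general. We show that the reward need not converge at all. Given any sequence of zeros and ones, we construct an indexable project with nine states and positive transition probabilities. Its shortfall from the relaxed value is, up to $o(1)$, a positive constant times the frequency of ones among the first $\lfloor \log n/(16\log\frac32)\rfloor$ terms. The index policy can therefore be asymptotically optimal along one sequence of population sizes and not along another. It can also be asymptotically optimal with arbitrarily slow convergence. A second example, with thirteen states, shows that the limit can fail to exist when all the data are rational. The fluid approximations of these projects have no globally attracting equilibrium. The corresponding question in continuous time is left open.

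FLUID APPROXIMATIONS; RESTLESS BANDITS; SMALL RANDOM PERTURBATIONS; TENT MAP; WHITTLE INDEX

## 1. Large populations of restless bandits

Whittle (1988) proposed a simple rule for sharing effort among projects which keep changing even when they are left alone. We study it in discrete time. There are $n$ projects with a common finite state space. At each step exactly $\alpha n$ of them receive the *active* action $a=1$, and the others the *passive* action $a=2$. A project in state $i$ under action $a$ earns $g(i,a)$ and moves to state $j$ with probability $P_{ij}(a)$, independently of the other projects. In our examples every $P_{ij}(a)$ is positive, so time averages do not depend on the initial state.

Let $R^{(n)}_{\rm opt}(\alpha)$ be the greatest time-average reward. It is at most $nr(\alpha)$, where $r(\alpha)$ is the greatest reward of a single project which is active for a proportion $\alpha$ of the time. Replacing this relaxed constraint by a subsidy $\nu$ for passivity leads to the equation

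$$\gamma+v(i)=\max\Big\{g(i,1)+\sum_jP_{ij}(1)v(j),\ \ \nu+g(i,2)+\sum_jP_{ij}(2)v(j)\Big\}.\tag{1}$$

The project is *indexable* if the set of states in which the second term attains the maximum grows with $\nu$. The *index* of a state is the value of $\nu$ at which it joins that set. The *index policy* activates $\alpha n$ projects of highest index. We write $R^{(n)}_{\rm ind}(\alpha)$ for its time-average reward, and

$$L_n=r(\alpha)-R^{(n)}_{\rm ind}(\alpha)/n.$$

Whittle conjectured that $L_n\to0$.

Weber and Weiss (1990), working in continuous time, proved the conjecture when all paths of the fluid approximation tend to its equilibrium. Their hypothesis excludes two kinds of behaviour, limit cycles and chaos. For the first kind they gave a four-state counterexample, and identified the limiting reward as an average around the cycle. They did not examine the second.

Verloop (2016) extended the positive result to a wider class of priority policies. Gast, Gaujal and Yan (2020) treated both discrete and continuous time. They showed that $L_n$ is exponentially small if the equilibrium is non-singular and attracts all paths uniformly. They also found attracting cycles with three states in discrete time, and again described the limit as a cycle average. Hong, Xie, Chen and Wang (2024) proved that in discrete time $r(\alpha)-R^{(n)}_{\rm opt}(\alpha)/n=O(n^{-1/2})$ whenever an optimal relaxed policy induces an aperiodic unichain. This applies to all our examples, so in them $L_n$ is the true suboptimality of the index policy to within $O(n^{-1/2})$.

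This work suggests two possible improvements of the theorem of Weber and Weiss. One might hope that $L_n$ always has a limit, given by a suitable average over the fluid dynamics. One might also hope for some rate of convergence whenever the limit is zero. We show that in discrete time both are impossible. We know of no earlier example in which $L_n$ is shown to have no limit.

The mechanism is as follows. We arrange for the fluid approximation to iterate a map of an interval which expands distances everywhere except on a flat piece. Each visit to the flat piece restarts the system at the same point, with an error of order $n^{-1/2}$. The system then follows the orbit of that point until the error has grown to order one, which takes a time of order $\log n$. A larger population thus sees more of the orbit, and we are free to decide what it finds there.

Several ingredients have precedents in dynamics. Hofbauer and Keller (1990) steered the critical orbit of a quadratic map so as to destroy its time averages. Sawtooth maps with flattened turning points are a standard family; see Milnor and Tresser (2000). Logarithmic escape times under small noise go back to Kifer (1981), and exit laws which oscillate with the logarithm of the noise were studied by Day (1996). Chazottes and Hochman (2010) proved an analogous failure of convergence for Gibbs states as the temperature tends to zero. Our proofs do not use these results.

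Section 2 builds a project from a map of an interval, and Section 3 calculates its reward. Section 4 gives the nine-state examples and Section 5 the example with rational data. Throughout, $\alpha=\frac12$ and $n$ is even.

## 2. The fluid approximation and maps of an interval

Put $\lambda=\frac32$ and $I=[-\frac12,1]$. Let $f:I\to I$ be continuous, with finitely many affine pieces, each of slope $-\lambda$, $0$ or $\lambda$. Extend $f$ continuously to $\mathbb R$ by making it constant on either side of $I$, and write $f^t$ for its iterates. Let $I_1,\dots,I_J$, from left to right, be the maximal subintervals of $I$ on which both $f$ and $f^2$ are affine. Denote their slopes on $I_j$ by $\lambda s_j$ and $\lambda^2s'_j$.

*Definition.* The map $f$ is *admissible* if $s_j+s'_j\le1$ for all $j$, and $f$ has exactly one fixed point, which is interior to some $I_{j^*}$.

Given such a map, we define a project with $J$ *sensor* states $1,\dots,J$ and four *signal* states $b=(b_1,b_2)\in\{-1,1\}^2$. Set

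$$\bar f_k=\tfrac12\{f^k(-\tfrac12)+f^k(1)\},\qquad \mu_0=(0.6\bar f_1+0.4\bar f_2-\tfrac14)/50,\qquad \kappa=0.985 .$$

From any state, under either action, the project moves to sensor $j$ with probability $p_j=|I_j|/100$. These probabilities sum to $1-\kappa$. It moves to signal $b$ with probability

$$(\kappa+b_1\mu_1)(\kappa+b_2\mu_2)/(4\kappa),\tag{2}$$

where $\mu_1$ and $\mu_2$ depend on the present state and action as follows.

| Present state and action | $\mu_1$ | $\mu_2$ |
|---|---|---|
| sensor $j$, active | $\mu_0+0.9s_j$ | $\frac{15}{16}s'_j$ |
| sensor $j$, passive | $\mu_0-0.9s_j$ | $-\frac{15}{16}s'_j$ |
| signal $(b'_1,b'_2)$, either action | $\mu_0+0.96b'_2$ | $0$ |

Since $|\mu_0|\le0.015$, each probability (2) exceeds $10^{-4}$. The four of them sum to $\kappa$, and their sum weighted by $b_k$ is $\mu_k$.

The rewards are $g(i,1)=1-d_i^-$ and $g(i,2)=1-d_i^+$, where $d^\pm=\max(\pm d,0)$ and

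$$d_b=-b_1,\qquad d_j=\nu_j\{1-0.9(s_j+s'_j)\},\qquad \nu_j=(j^*-j)/(3J).$$

They lie in $[0,1]$, and $d_j$ has the sign of $\nu_j$.

Let $z_i$ be the proportion of projects in state $i$, and let $\bar b_k=\sum_b b_kz_b$. We describe the population by

$$V=(x,y,z_1,\dots,z_J),\qquad x=\tfrac14+50\bar b_1,\qquad y=\bar f_2+120\bar b_2 .$$

The letter $C$, with or without a subscript, denotes constants depending only on $J$.

**Theorem 1.** *The project built from an admissible map is indexable, and $r(\frac12)=1$. Under the index policy $V_t$ is a Markov chain with*

$$V_{t+1}=\phi(V_t)+\xi_{t+1},\qquad E(\xi_{t+1}\mid V_t)=0,\qquad E(|\xi_{t+1}|^2\mid V_t)\le C/n .$$

*For a suitable $C_0$, the function $\Delta(V)=|y-f(x)|+C_0\sum_j|z_j-p_j|$ and the first coordinate $x'$ of $\phi(V)$ satisfy*

$$\Delta(\phi(V))\le0.6\,\Delta(V),\qquad |x'-f(x)|\le\Delta(V).\tag{3}$$

*Proof.* Let $\bar\nu$ be the point of $[-1,1]$ nearest to $\nu$, and put

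$$v(b)=\max\{g(b,1),\ \nu+g(b,2)\}+0.48\bar\nu b_2,$$
$$v(j)=\max\{g(j,1)+0.45\bar\nu(s_j+s'_j),\ \ \nu+g(j,2)-0.45\bar\nu(s_j+s'_j)\}.$$

The first maximum equals $\frac12\bar\nu b_1$ plus a constant. Hence the expected value of $v$ after one step is $\frac12\bar\nu(\mu_1+0.96\mu_2)$ plus a constant common to all states and actions. It follows that $v$ solves (1). The solution is unique up to an additive constant, because all transition probabilities are positive.

The advantage of the active action is therefore $-b_1-\nu$ in signal $b$, and $d_j-\nu+0.9\bar\nu(s_j+s'_j)$ in sensor $j$. Both decrease strictly in $\nu$, since $s_j+s'_j\le1$. So the project is indexable, with indices $-b_1$ and $\nu_j$. The index policy serves first the signals with $b_1=-1$, then sensors $1,\dots,J$ in order, and last the signals with $b_1=1$. The breaking of ties between signals affects neither transitions nor total reward.

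The effort left after the first group of signals is $\hat\alpha=\frac12(\bar b_1+\sum_jz_j)$. The active part of $z_j$ is thus

$$z_j^1=\min\{z_j,(\hat\alpha-z_1-\dots-z_{j-1})^+\}.$$

These quantities, and the proportions of signals with $b_2=\pm1$, are functions of $V$. Hence $V_t$ is a Markov chain. The bound on $\xi$ holds because the projects move independently. The expected next values are $z_j'=p_j$ and

$$\bar b_1'=\mu_0+0.96\bar b_2+0.9\sum_js_j(2z^1_j-z_j),\qquad \bar b_2'=\tfrac{15}{16}\sum_js'_j(2z_j^1-z_j).\tag{4}$$

We use these formulae to define $\phi$ for all real $x,y$ and all $z_j\ge0$.

Suppose first that $z_j=p_j$ for all $j$. Then $\hat\alpha=(x+\frac12)/100$, so $z_j^1=\chi_j(x)/100$, where $\chi_j(x)=|I_j\cap(-\infty,x]|$. Integrating the slopes of $f$ and $f^2$ gives

$$\sum_js_j(2\chi_j-|I_j|)=\tfrac43\{f(x)-\bar f_1\},\qquad \sum_js'_j(2\chi_j-|I_j|)=\tfrac89\{f^2(x)-\bar f_2\}.$$

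So (4) becomes

$$x'=0.6f(x)+0.4y,\qquad y'=f^2(x).$$

In general these two identities hold with errors at most $C\sum_j|z_j-p_j|$, because (4) is Lipschitz in the $z_j$. As $f$ has Lipschitz constant $\lambda$, we obtain

$$|x'-f(x)|\le0.4|y-f(x)|+C\sum_j|z_j-p_j|,$$
$$|y'-f(x')|\le0.6|y-f(x)|+2.5C\sum_j|z_j-p_j|.$$

This proves (3) with $C_0=5C$.

Finally, the fluid map on probability vectors has a fixed point $\pi$, by Brouwer's theorem. By (3), $\Delta$ vanishes there and $x=f(x)$, so the effort runs out in sensor $j^*$. Consider the randomized single-project policy which activates each state in the same proportion as the index policy does at $\pi$. It has equilibrium distribution $\pi$, is active half the time, and always earns 1. Hence $r(\frac12)=1$. ∎

We record three consequences. Write $e_{t+1}=x_{t+1}-f(x_t)$. Since $\Delta$ is Lipschitz, (3) gives

$$E\{\Delta(V_t)\mid V_0\}\le0.6^t\Delta(V_0)+C/\sqrt n,\qquad |e_{t+1}|\le\Delta(V_t)+|\xi_{t+1}|.\tag{5}$$

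From now on, unless a starting state is specified, $(V_t)_{t\in\mathbb Z}$ is stationary. Define $\tau$ by $\lambda^\tau=\sqrt n$. Then

$$E\Delta(V_0)+E|e_0|\le C/\sqrt n,\qquad E|x_t-f^t(x_0)|\le C\lambda^{t-\tau}.\tag{6}$$

When $z_j=p_j$ for all $j$ and $x\in I$, the reward per project is $1-\ell(x)$, where

$$\ell(x)=\frac1{100}\sum_j\big\{d_j^+(|I_j|-\chi_j(x))+d_j^-\chi_j(x)\big\}.$$

This Lipschitz function vanishes on $I_{j^*}$ and is positive elsewhere. For general $V$ the error is at most $C\{\Delta(V)+\operatorname{dist}(x,I)\}$. Since $\operatorname{dist}(x_0,I)\le|e_0|$, we have

$$L_n=E\ell(x_0)+O(n^{-1/2}).\tag{7}$$

## 3. The asymptotic reward of the index policy

Call the maximal non-degenerate subintervals of $I$ on which $f$ is constant its *flats*. Denote them by $F_i$, their union by $F$, and the value of $f$ on $F_i$ by $\theta_i$. Put $q_i=P(x_0\in F_i)$ and $q=\sum_iq_i$.

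**Theorem 2.** *Let $f$ be admissible, and suppose that for some $\delta>0$ the following hold.*

(a) *Outside $F$, $f$ agrees with a continuous piecewise affine map $T:I\to I$ with slopes $\pm\lambda$, whose turning points are at distance at least $\delta$ from $I\setminus F$.*

(b) *The points $f^t(\theta_i)$, $t\ge0$, are at distance at least $\delta$ from $F$. These points, and all points of $f^2(I)$, are at distance at least $\delta$ from the ends of $I$.*

*Then, as $n\to\infty$,*

$$\tau q\to1,\qquad L_n=\sum_iq_i\sum_{0\le t<\tau}\ell(f^t(\theta_i))+o(1),\tag{8}$$

$$\tau P\{x_0\in F,\ \operatorname{dist}(x_0,I\setminus F)\le n^{-1/4}\}\to0.\tag{9}$$

*The convergence is uniform over any family of maps with the same $J$ and $\delta$ for which the lengths $|I_j|$ are bounded away from zero.*

The main task is to show that the system cannot avoid the flats for much longer than $\tau$ steps. For this we measure how securely a point is headed for $F$ by

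$$h(x)=\sup_{t\ge0}\lambda^{-t}\operatorname{dist}(T^t(x),I\setminus F),\qquad x\in I.$$

We extend $h$ to $\mathbb R$ in the same way as $f$.

**Lemma 1.** *The function $h$ has Lipschitz constant 1 and is at most $\frac32$. It satisfies $h(T(x))=\lambda h(x)$ for $x\in I\setminus F$. Every subinterval of $I$ of length $l$ contains a point at which $h\ge\frac23\delta l$. Consequently $h>0$ almost everywhere in $I$.*

*Proof.* Each term of the supremum has Lipschitz constant 1 and is at most $\frac32$, and the term $t=0$ vanishes outside $F$. This gives the first two sentences.

The images of an interval under $T$ grow by the factor $\lambda$ until, after $t$ steps say, one contains a turning point. Then $\lambda^tl\le\frac32$, and at the preimage of that turning point $h\ge\lambda^{-t}\delta\ge\frac23\delta l$. By the Lipschitz property $h$ is positive within distance $\frac23\delta l$ of this preimage. Thus the zero set of $h$ in $I$ has no Lebesgue density point, and is null. ∎

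*Proof of Theorem 2.* We first bound $q$ from above. Let $\tau'=\lfloor\tau-\sqrt\tau\rfloor$, and let $S$ count the times $t\in\{1,\dots,\tau'\}$ with $x_{-t}\in F$. By (b) and (6),

$$P(x_0\in F,\ x_t\in F)\le C\lambda^{t-\tau}/\delta\qquad(t\ge1).$$

Therefore

$$ES(S-1)\le C\tau\lambda^{-\sqrt\tau}/\delta\to0.\tag{10}$$

Since $S\le1+S(S-1)$ and $ES=\tau'q$, it follows that $\tau q\le1+o(1)$. Also $P(x_0\notin I)=O(n^{-1/2})$, by (b) and the case $t=2$ of (6). So the event $\Gamma=\{x_0\in I\setminus F\}$ has probability tending to 1.

For the lower bound put

$$W(V)=h(x)-2\Delta(V),\qquad w_t=\sqrt n\,W(V_t).$$

On $\Gamma$, Lemma 1 and (3) give $W(\phi(V_0))\ge\lambda h(x_0)-2.2\Delta(V_0)\ge\lambda W(V_0)$. Since $W$ is Lipschitz,

$$w_1\ge\lambda w_0-\zeta\ \text{ on }\Gamma,\qquad\text{where }\zeta\ge0,\quad E(\zeta^2\mid V_0)\le C_1.\tag{11}$$

We claim that for every fixed $H\ge1$ with $H^2\ge80C_1$,

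$$P(w_0\le H)\to0.\tag{12}$$

Fix $K$, and suppose that $\sqrt n\,\Delta(V_0)\le K$. Lemma 1 provides $x^*\in I$ within $O(n^{-1/2})$ of $f(x_0)$ such that $\sqrt n\,h(x^*)\ge2H+1$. The point $V^*=(x^*,f(x^*),p_1,\dots,p_J)$ has $\Delta(V^*)=0$, and by (3) it is within $O(n^{-1/2})$ of $\phi(V_0)$. So $w_1\ge2H$ whenever $\sqrt n\,\xi_1$ falls in a certain ball of fixed radius and bounded centre.

Given $V_0$, the vector $n\xi_1$ is a sum of $n$ independent, bounded, centred vectors. Before centring, each takes $J+4$ values which affinely span $\mathbb R^{J+2}$, with probabilities bounded below. Their covariance matrices are therefore uniformly positive definite. By the central limit theorem and compactness, there is $\varepsilon>0$ such that for all large $n$

$$P(w_1\ge2H\mid V_0)\ge\varepsilon\quad\text{whenever }\sqrt n\,\Delta(V_0)\le K.\tag{13}$$

Now let $\psi(w)=H/\max(w,H)$. On $\Gamma\cap\{w_0>H\}$ we have $w_1\ge\frac54w_0$ unless $\zeta>w_0/4$. Hence

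$$E\{\psi(w_1)\mid V_0\}\le\frac{4H}{5w_0}+\frac{16C_1}{w_0^2}\le\psi(w_0).$$

On $\{w_0\le H\}$, $\psi$ is at its maximum and cannot increase. If also $\sqrt n\,\Delta(V_0)\le K$, its expected decrease is at least $\varepsilon/2$, by (13). Stationarity now gives

$$\tfrac12\varepsilon\,P\{w_0\le H,\ \sqrt n\,\Delta(V_0)\le K\}\le P(\Gamma^c)\to0.$$

By (6), $P\{\sqrt n\,\Delta(V_0)>K\}\le C/K$. As $K$ is arbitrary, (12) follows.

Next apply stationarity to $U(w)=\log_\lambda\max(w,1)$. The increment $U(w_1)-U(w_0)$ is always at least $-U(w_0)$. On $\Gamma\cap\{w_0>H\}$ it is at least $1-C\zeta/w_0$ when $\zeta\le w_0/4$, by (11). Its conditional mean on $\Gamma\cap\{w_0>H\}$ is therefore at least

$$1-C/w_0-16C_1\{1+U(w_0)\}/w_0^2\ \ge\ 1-C/H .$$

The event $\{w_0\le H\}$ makes a vanishing contribution to $EU(w_0)$, by (12). So does $\{x_0\notin I\}$, since $U(w_0)\le\tau+1$. The mean increment is zero and $H$ is arbitrary, so

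$$E\{U(w_0);\ x_0\in F\}\ge1-o(1).$$

Let $q'$ be the probability in (9). By (b), $h$ vanishes at the boundary points of $F$ in $I$, so $U(w_0)\le\tau/2$ on the event in (9). Thus

$$(\tau+1)q-\tfrac12\tau q'\ge1-o(1).$$

Together with $\tau q\le1+o(1)$, this proves both $\tau q\to1$ and (9).

We now have $ES\to1$, and (10) gives $E(S-1)^2\to0$. Hence

$$E\ell(x_0)=E\{S\ell(x_0)\}+o(1)=\sum_i\sum_{t=1}^{\tau'}E\{\ell(x_0);\ x_{-t}\in F_i\}+o(1).$$

In each term replace $x_0$ by $f^t(x_{-t})=f^{t-1}(\theta_i)$. By (6) the total error is $O(\lambda^{-\sqrt\tau})$. Extending the sum to the range in (8) adds $O(q\sqrt\tau)$, and (7) completes the proof of (8). Every estimate depended only on $J$, $\delta$ and a lower bound for the $|I_j|$. ∎

## 4. Non-convergence of the reward

We can now prescribe the behaviour of $L_n$ by choosing the orbit of a single point.

**Theorem 3.** *There is a sequence $\varepsilon_n\to0$ with the following property. For any $\omega_1,\omega_2,\ldots\in\{0,1\}$ there are a constant $c>10^{-4}$ and an indexable project, with nine states, positive transition probabilities and rewards in $[0,1]$, such that*

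$$\Big|L_n-c\,\frac{\omega_1+\dots+\omega_N}{N}\Big|\le\varepsilon_n,\qquad N=\Big\lfloor\frac{\log n}{16\log\frac32}\Big\rfloor,\tag{14}$$

*for $\alpha=\frac12$ and all even $n$ with $N\ge1$.*

*Proof.* Let $T_0(x)=1-\lambda|x|$. For $0.022<\eta<0.025$ put

$$\theta=1-\lambda\eta,\qquad f=\min(\theta,T_0)\ \text{ on }I.$$

This map has the fixed point $\frac25$ and the single flat $[-\eta,\eta]$. It is admissible, with $\mu_0=-0.003$, $j^*=3$ and the following data.

| $j$ | $I_j$ | $(s_j,s'_j)$ | $d_j$ |
|---|---|---|---|
| 1 | $[-\frac12,-\eta]$ | $(1,-1)$ | $2/15$ |
| 2 | $[-\eta,\eta]$ | $(0,0)$ | $1/15$ |
| 3 | $[\eta,\frac23(1-\eta)]$ | $(-1,1)$ | $0$ |
| 4 | $[\frac23(1-\eta),\frac23(1+\eta)]$ | $(-1,0)$ | $-19/150$ |
| 5 | $[\frac23(1+\eta),1]$ | $(-1,-1)$ | $-28/75$ |

It remains to choose $\eta$. Define

$$A(u)=-\tfrac23u,\qquad B(u)=\tfrac8{27}u-\tfrac{16}{45}.$$

If $\frac25+A(u)\ge0$, then $T_0$ sends this point to $\frac25+u$. For $|u|\le\frac1{20}$, $T_0$ also makes the three-step excursion

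$$\tfrac25+B(u)\ \mapsto\ \tfrac{14}{15}-\tfrac49u\ \mapsto\ -\tfrac25+\tfrac23u\ \mapsto\ \tfrac25+u.\tag{15}$$

For such $u$ we have $-\frac{10}{27}\le B(u)\le-\frac{46}{135}$. It follows that all the points $\frac25+A^k(u)$ and $\frac25+A^kB(u)$, $k\ge0$, lie in $[\frac4{135},0.647]\subset I_3$, where $\ell$ vanishes. It also follows that

$$\Psi_0=A^8,\qquad\Psi_1=A^5B$$

map $[-\frac1{20},\frac1{20}]$ into itself. Both contract distances by the factor $\lambda^{-8}$.

Rearrange $\omega$ within each block of positions $k^2\le i<(k+1)^2$ so that the ones come first. This changes $\omega_1+\dots+\omega_N$ by $O(\sqrt N)$, and leaves $O(\sqrt N)$ runs of ones among the first $N$ terms. It suffices to treat the rearranged sequence.

By contraction there are unique $u_1,u_2,\ldots\in[-\frac1{20},\frac1{20}]$ with $u_i=\Psi_{\omega_i}(u_{i+1})$. Take

$$\eta=\tfrac2{45}+\tfrac8{27}A^4B(u_1),\tag{16}$$

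which lies between $0.0227$ and $0.0246$. Then

$$f(\theta)=-\tfrac12+\tfrac94\eta,\qquad f^2(\theta)=\tfrac14+\tfrac{27}8\eta=\tfrac25+A^4B(u_1).$$

All the points just listed are at distance more than $\frac1{250}$ from the flat, so $f$ agrees with $T_0$ on them. Hence $f^{8i+1}(\theta)=\frac25+u_i$ for $i\ge1$. Also $f^2(I)=[f(\theta),\theta]$. Theorem 2 therefore applies, uniformly in $\omega$, with $T=T_0$ and $\delta=\frac1{250}$.

Over the eight steps from $\frac25+u_i$ to $\frac25+u_{i+1}$, the sum of $\ell$ is $\omega_i\Lambda(u_{i+1})$, where

$$\Lambda(u)=\ell(\tfrac{14}{15}-\tfrac49u)+\ell(-\tfrac25+\tfrac23u).$$

Let $u^*$ be the fixed point of $\Psi_1$. If $\omega_{i+1}=\dots=\omega_{i+k}=1$, then $|u_{i+1}-u^*|\le\lambda^{-8k}$. So each run of ones contributes $\Lambda(u^*)$ times its length, with an error bounded by an absolute constant. Since $N=\lfloor\tau/8\rfloor$,

$$\sum_{0\le t<\tau}\ell(f^t(\theta))=\Lambda(u^*)(\omega_1+\dots+\omega_N)+O(\sqrt N).$$

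Now (8) gives (14) with $c=\Lambda(u^*)/8$. Keeping only the terms $j=5$ and $j=1$ in $\ell$, we find

$$800c\ge\tfrac{28}{75}(0.91-0.69)+\tfrac2{15}(0.36-0.03)>0.12.\qquad∎$$

**Corollary.** *Each of the following occurs for some project in Theorem 3.*

(i) *The set of limit points of $L_n/c$ is any prescribed closed subinterval of $[0,1]$. In particular, it is possible that*

$$\liminf_n R^{(n)}_{\rm ind}(\tfrac12)/n\ <\ \limsup_n R^{(n)}_{\rm ind}(\tfrac12)/n\ =\ r(\tfrac12).$$

(ii) *For any prescribed positive sequence $\beta_n\to0$, we have $L_n\to0$ but $L_n/\beta_n\to\infty$.*

*Proof.* For (i), let $\omega$ consist of blocks of rapidly increasing length, in which the frequency of ones alternately approaches the two ends of the interval.

For (ii), let $\beta^*_k$ be the supremum of $\min\{1,\sqrt{\beta_n+\varepsilon_n}\}$ over those $n$ for which $N\ge k$. This decreases to zero. Put $\omega_k=1$ exactly when $\omega_1+\dots+\omega_{k-1}<k\beta_k^*$. By induction,

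$$N\beta^*_N\le\omega_1+\dots+\omega_N\le1+\max_{k\le N}k\beta^*_k=o(N).$$

By (14), $L_n\to0$, and $L_n\ge c\sqrt{\beta_n+\varepsilon_n}-\varepsilon_n\ge\frac12c\sqrt{\beta_n}$ for large $n$. ∎

## 5. A counterexample with rational data

In Theorem 3 an infinite sequence is stored in the real number $\eta$. This is not essential for non-convergence. We now use two flats, one leading to a cycle and the other to the equilibrium. The system leaves the cycle at a phase which depends on $\log n$, and this phase influences which flat it meets next.

**Theorem 4.** *There is an indexable project with thirteen states, positive rational transition probabilities and rational rewards for which, with $\alpha=\frac12$, $L_n$ has no limit as $n\to\infty$ through even values.*

Take a rational $\rho\in(0,10^{-3}]$ and an even $M\ge8$, both to be chosen later. Let $u$ be the fixed point of $A^{M-3}B$. It is rational, satisfies $\lambda^{-M}<u\le\frac1{20}$, and tends to zero as $M\to\infty$. Put

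$$\eta=\tfrac2{45}+\tfrac8{27}A^4B(u)-\tfrac49\rho,\qquad\theta_1=1-\lambda\eta,\qquad\theta_2=\tfrac25,$$

so that again $0.022<\eta<0.025$. Define

$$f(x)=\begin{cases}T_0(x+\rho),&-\frac12\le x\le-\frac25-\rho,\\ \frac25,&-\frac25-\rho\le x\le-\frac25,\\ \min\{\theta_1,T_0(x)\},&-\frac25\le x\le1.\end{cases}$$

The flats are $F_1=[-\eta,\eta]$ and $F_2=[-\frac25-\rho,-\frac25]$. The increasing pieces are mapped into the decreasing one, and the only fixed point is $\frac25$, so $f$ is admissible. The new flat splits the former $I_1$ into three intervals, and its preimage does the same to $I_5$. Thus $J=9$, and the project has thirteen states and rational data.

As before, $f^2(\theta_1)=\frac25+A^4B(u)$. By (15) this point lies on a cycle of period $M$, and the mean $\bar\ell$ of $\ell$ over the cycle is positive. At times $t\equiv8\pmod M$ with $t\ge8$ we have

$$f^t(\theta_1)=-\tfrac25+\tfrac23u,\tag{17}$$

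which is just to the right of $F_2$. All other points of the orbits of $\theta_1$ and $\theta_2$ are at distance more than $\delta_0=\frac1{250}$ from $F$ and from the ends of $I$.

To obtain $T$, restore the peak of $T_0$ on $F_1$. On $F_2$ use slopes $\lambda,-\lambda,\lambda$ over lengths $\rho/4,\rho/2,\rho/4$. Theorem 2 then applies with some $\delta>0$, and gives

$$L_n=\bar\ell\,(1-\tau q_2)+o(1).\tag{18}$$

We must show that $\tau q_2$ has no limit. This needs two lemmas, in which the constants do not depend on $\rho$ or $M$, although the speed of convergence may.

**Lemma 2.** *For each $K>0$, $\ \limsup_n\tau P\{x_0\in F,\ \sqrt n\,\Delta(V_0)>K\}\le C_2/K$.*

*Proof.* Let $k=\lfloor\sqrt\tau\rfloor$. Consider the event $G$, determined by $V_{-k}$, that

$$\operatorname{dist}(f^k(x_{-k}),I\setminus F)>\tfrac12n^{-1/4}\quad\text{and}\quad\sqrt n\,\Delta(V_{-k})\le\tau^2.$$

By (6), the second condition fails with probability $O(\tau^{-2})$. Also $|x_0-f^k(x_{-k})|\ge\frac12n^{-1/4}$ has probability $O(\lambda^kn^{-1/4})$. With (9), this shows that $G$ and $\{x_0\in F\}$ differ by an event of probability $o(1/\tau)$. In particular $\tau P(G)\to1$.

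On $G$, (5) gives $E\{\sqrt n\,\Delta(V_0)\mid V_{-k}\}\le0.6^k\tau^2+C$. Since $0.6^k\tau^2\to0$, Markov's inequality finishes the proof. ∎

Now start the chain at a given state $V_0$, depending on $n$, with

$$x_0\in F_i,\qquad\sqrt n\,\Delta(V_0)\le K.\tag{19}$$

Write $x_t^*=f^t(\theta_i)$, and let $D_t=\pm\lambda^t$ be the derivative of $f^t$ at $\theta_i$. Put

$$Y_n=\sqrt n\sum_{t\ge0}e_{t+1}/D_t,\qquad Y^*_n=\sqrt n\sum_{t\ge0}|e_{t+1}|\lambda^{-t}.$$

By (5), $\sqrt n\,E|e_{t+1}|\le C(1+K)$ for all $t\ge0$, and so $EY_n^*\le C(1+K)$.

**Lemma 3.** *Under (19), every subsequence has a further subsequence along which $Y_n$ converges in law to a normal variable $Y$. Moreover $E|Y|\le C(1+K)$ and $\operatorname{var}Y\ge1/C$.*

*Proof.* Let $V_t^*=(x_t^*,x^*_{t+1},p_1,\dots,p_J)$, so that $\phi(V_t^*)=V^*_{t+1}$. By (3) and (19), $\sqrt n\{\phi(V_0)-V_0^*\}$ is bounded. Pass to a subsequence along which this vector and $V_0$ converge.

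For fixed $t$ we have $V_{t+1}\to V^*_t$ in probability. The conditional covariance of $\sqrt n\,\xi_{t+1}$ is a continuous function of $V_t$. Applying the central limit theorem at successive steps, we find that $\sqrt n\,\xi_1,\dots,\sqrt n\,\xi_k$ converge jointly to independent normal vectors.

Each $x_t^*$ is interior to some $I_j$, so $\phi$ is affine near $V^*_t$ and $f$ is affine near $x_t^*$. With probability tending to 1, the sum of the first $k$ terms of $Y_n$ is therefore a fixed linear function of $\sqrt n\{\phi(V_0)-V_0^*\}$ and $\sqrt n\,\xi_1,\dots,\sqrt n\,\xi_k$. Its limit is normal.

To bound the variance, let $\gamma_1,\gamma_2$ be the coefficients in this linear function of the first two coordinates of $\sqrt n\,\xi_1$. Displace $V_1$ from $V_0^*$ by a small multiple $\varepsilon$ of $(1,D_1,0,\dots,0)$, with no later noise. Then $\Delta$ remains zero, so $e_1=\varepsilon$ and all later $e_t$ vanish. Hence $\gamma_1+D_1\gamma_2=1$.

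A project moving to signal $b$ contributes $(50\gamma_1b_1+120\gamma_2b_2)/\sqrt n$ to the linear function, apart from centring. Each of the four signals has probability above $10^{-4}$. So the term in $\xi_1$ alone has variance at least $1/C$.

Finally, the terms of $Y_n$ after the first $k$ have total mean absolute value at most $C(1+K)\lambda^{-k}$, uniformly in $n$. Any limit law of $Y_n$ along our subsequence is thus a weak limit of normal laws with variance at least $1/C$, and so is itself such a law. The bound on $E|Y|$ follows from that on $EY^*_n$. ∎

*Proof of Theorem 4.* Let $Q(V_0)$ be the probability, starting from $V_0$, that the next visit to $F$ is to $F_2$. The stationary law restricted to $\{x\in F\}$ is invariant for the chain observed at its visits to that set. Therefore

$$q_2=E\{Q(V_0);\ x_0\in F\}.\tag{20}$$

Given $\sigma>0$, let $t\to\infty$ through the times in (17), and take $n=2\lfloor\lambda^{2t}/(2\sigma^2)\rfloor$. Then $\lambda^{t-\tau}\to\sigma$. We call these population sizes the *$\sigma$-sequence*.

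Start from a state satisfying (19), and suppose that $\lambda^{t-\tau}Y_n^*<\delta_0$. This fails with probability at most $C(1+K)\sigma+o(1)$. We claim that then

$$x_{k+1}-x^*_k=D_k\sum_{s\le k}e_{s+1}/D_s\qquad(0\le k\le t).$$

This is clear for $k=0$. If it holds for some $k<t$, then $|x_{k+1}-x_k^*|<\lambda^{k-t}\delta_0$. When $x_k^*$ is the point (17) we have $k\le t-M$, so this distance is less than $\frac23u$. Otherwise it is less than $\delta_0$. In either case $x_{k+1}$ is outside $F$ and on the same affine piece of $f$ as $x^*_k$, and the induction continues. Thus there is no visit to $F$ at times $1,\dots,t$, and

$$x_{t+1}=x_t^*\pm\sigma Y_n+o(1),\tag{21}$$

where the sign is that of $D_t$ and the error tends to zero in probability.

*A sequence on which $F_2$ is visited often.* Take $K=4C_2$. There is an absolute constant $\beta\in(0,\frac14]$ such that every normal law allowed by Lemma 3 gives mass at least $2\beta$ to each of $(1,2)$ and $(-2,-1)$. Take $\sigma=u$. Let $M$ be so large that $2u\le\rho$ and the failure probability $C(1+K)u$ is at most $\beta$.

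If $x_0\in F_1$, then (17) and (21) show that

$$-\tfrac25-\tfrac43u<x_{t+1}<-\tfrac25-\tfrac13u$$

with probability at least $\beta-o(1)$, with no earlier return to $F$. This interval lies in $F_2$. Since Lemma 3 applies to any sequence of starting states, $Q(V_0)\ge\beta-o(1)$ uniformly under (19) with $i=1$. By (20) and Lemma 2,

$$\tau q_2\ge\beta(\tau q_1-\tfrac14)-o(1).$$

As $\tau(q_1+q_2)\to1$, we conclude that

$$\liminf\tau q_2\ge\beta/2\quad\text{along the $u$-sequence.}\tag{22}$$

*A sequence on which $F_2$ is visited rarely.* Fix an integer $k$, and suppose that $5\lambda^k\rho<0.002$. Let $\Omega$ be the set of $x\in I$ such that

$$|T_0^s(x)|<0.02\ \text{ for some }s\le k,\qquad |T_0^s(x)+\tfrac25|>5\lambda^k\rho\ \text{ for all }s\le k .$$

It is a finite union of intervals. The proof of Lemma 1, applied to $T_0$ with $[-0.02,0.02]$ in place of $F$, shows that almost every $T_0$-orbit enters $(-0.02,0.02)$. Hence the measure $|I\setminus\Omega|$ can be made arbitrarily small by choosing first $k$ large and then $\rho$ small. The set $\Omega$ does not depend on $M$.

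Outside $F_1$ we have $|f-T_0|\le\lambda\rho$. So for $k$ steps, or until it meets $F_1$, the path from $x_{t+1}$ stays within $3\lambda^k\rho+o(1)$ of the $T_0$-orbit of $x_{t+1}$. If $x_{t+1}\in\Omega$, it therefore meets $F_1$ before $F_2$, except on an event of vanishing probability.

By Lemma 3, any limit law of the right side of (21) has density at most $C/\sigma$. So under (19), for either flat,

$$Q(V_0)\le C(1+K)\sigma+C|I\setminus\Omega|/\sigma+o(1).$$

By (20) and Lemma 2, along the $\sigma$-sequence,

$$\limsup\tau q_2\le C_2/K+C(1+K)\sigma+C|I\setminus\Omega|/\sigma.\tag{23}$$

Choose in turn $K$, $\sigma$, $k$ and $\rho$ so that each of the three terms is at most $\beta/12$. Then choose $M$ large enough for (22). For this one project, $\liminf\tau q_2\ge\beta/2$ along one sequence and $\limsup\tau q_2\le\beta/4$ along another. By (18), $L_n$ has no limit. ∎

## 6. Conclusions

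For the projects above the optimal reward per project converges at rate $O(n^{-1/2})$, while that of the index policy may oscillate for ever or converge as slowly as we please. This is consistent with the known positive theorems. Every map we have used has the two-cycle $\{-\frac2{13},\frac{10}{13}\}$, so the fluid equilibrium is not globally attracting. In discrete time, then, some hypothesis beyond indexability and positive transition probabilities is needed even for a limit to exist.

Nor is it enough that typical fluid paths have time averages. In Section 5, Lemma 1 shows that almost every orbit of $f$ enters a flat, and so lands exactly on the fixed point or on one cycle. It is the division of time between these two which fails to settle as $n$ grows.

The examples have limitations. Their parameters are tuned, and we do not claim that non-convergence survives perturbation of the data. The oscillations are small compared with the range of the rewards, and they unfold over very large values of $n$. We do not know the least number of states for which they can occur.

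Finally, we have not settled the question in the continuous-time formulation of Weber and Weiss. Our argument needs a flat, which sends a whole interval to one point, whereas the flow of a Lipschitz differential equation is one-to-one. A continuous-time example would need another way of restarting the system with an error that vanishes as $n$ grows.
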